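\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\Zq}{\mathbb{Z}_q}

\begin{document}

\title{A Short Proof for Coded Distributed Computing\\
with Single Parity-Check Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A MapReduce cluster can reduce its shuffle traffic by mapping each
subfile on several servers and multicasting coded packets.
Konstantinidis and Ramamoorthy showed that $K=kq$ servers, with $k\ge2$,
can attain computation load $k$ and communication load
$\frac{1}{k-1}(1-\frac{k}{K})$ with only $q^{k-1}$ subfiles. Their result
assumes that the output functions divide evenly among the servers and
that intermediate values can be cut into $k-1$ equal parts. Earlier
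proofs first establish the properties of a resolvable design or a
placement delivery array, and then analyze an exchange of packets within
each group of servers.

We prove the same result, for the same protocol, with no auxiliary
lemma. Each server's data is written as a vector with one empty slot, so
that all the traffic of a group becomes a single XOR of $k$ vectors.
Every member of the group knows all the terms except its own. This one
fact shows both that it can transmit and that it can decode.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the MapReduce framework \cite{DG}, servers process their local parts
of a large file, exchange the resulting intermediate values, and combine
them into outputs. The exchange, known as the shuffle, is often the
slowest step. Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} used ideas
from coded caching \cite{MN,JCM} to shorten it. If every subfile is
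mapped on $r$ of the $K$ servers, their scheme sends $r$ times fewer bits
than an uncoded shuffle. It needs at least $\binom{K}{r}$ subfiles.

Konstantinidis and Ramamoorthy \cite{KR18} showed that when $r\ge2$
divides $K$, a gain of $r-1$ is possible with $(K/r)^{r-1}$ subfiles,
under the divisibility conditions recalled in
Section~\ref{sec:formulation}. This is the main theoretical result of
their paper, and our purpose is to give it a simpler proof.

The argument in \cite{KR18} and its extended version \cite{KR19} rests on
resolvable designs obtained from single parity-check (SPC) codes, which
had been used for caching in \cite{TR}. A second route goes through
placement delivery arrays (PDAs). One takes an array of Yan, Cheng, Tang
and Chen \cite{YCTC}, for which Cheng, Wang, Zhong and Wang \cite{CWZW}
gave a compact description, and converts it into a MapReduce scheme
\cite{YTC,RK}. This is the simplest earlier route that we know. The
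hypercube scheme of Woolsey, Chen and Ji \cite{WCJ} also has a brief
analysis and the same load, but it uses $(K/r)^r$ subfiles and so does
not give the result.

We borrow two ideas from this literature. Naming a group of servers by a
codeword with one coordinate overwritten comes from \cite{YCTC,CWZW}.
Cutting a value into parts that are delivered by different servers comes
from \cite{JCM,LMYA}. Our contribution is the form of the argument. We
lay out the $r-1$ parts in $r$ slots and leave the receiver's own slot
empty. The packets of a group are then the coordinates of one vector
sum, and the theorem can be read off from that sum. We have not seen the
empty slot used in this way, although it is an elementary device.

Section~\ref{sec:formulation} sets up the model and shows the idea on an
example. Section~\ref{sec:scheme} contains the protocol and the whole
proof. Section~\ref{sec:discussion} compares it with earlier proofs, and
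Section~\ref{sec:conclusions} concludes. The Appendix, which the proof
does not use, matches our notation to that of \cite{KR18}.

\section{Problem Formulation}
\label{sec:formulation}

We work in the model of \cite{LMYA,KR18}. A file is divided into $N$
subfiles $w_x$, and $K$ servers must evaluate $Q$ output functions. The
$f$-th output is a function of $N$ intermediate values
$\nu_{f,x}=g_{f,x}(w_x)$, one for each subfile and each $B$ bits long. We
assume that $K$ divides $Q$, and each server is made responsible for
$Q/K$ of the outputs.

In the map phase, a server computes all the intermediate values of the
subfiles assigned to it. In the shuffle phase, it multicasts functions of
these values to other servers. To carry out the reduce phase, it needs
from every subfile the $Q/K$ values that belong to its own outputs. We
call these $QB/K$ bits the server's \emph{demand} on that subfile. A
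scheme is \emph{correct} if every server ends the shuffle knowing all $N$
of its demands.

\begin{definition}
A scheme has \emph{computation load} $r$ if each subfile is mapped on $r$
servers. Its \emph{communication load} $L$ is the number of bits sent in
the shuffle divided by $QNB$, where a multicast is counted once.
\end{definition}

After the map phase, $(K-r)N$ demands are missing, so sending them
uncoded gives $L=1-r/K$. For the coded scheme we assume that a demand can
be cut into $r-1$ equal parts. This holds in \cite{KR18}, where each
individual intermediate value is cut in this way.

\begin{example}
\label{eg:three}
Suppose that each of three servers lacks one demand, which the other two
know. Cut the demands in half, write the demand of server $i$ in three
slots with slot $i$ left empty, and take the bitwise XOR:
\[
\begin{array}{c|ccc}
\text{server } 1 & 0 & \alpha & \alpha'\\
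\text{server } 2 & \beta & 0 & \beta'\\
\text{server } 3 & \gamma & \gamma' & 0\\ \hline
T & \beta\oplus\gamma & \alpha\oplus\gamma' & \alpha'\oplus\beta'
\end{array}
\]
Server $j$ knows the two rows other than its own, so it can announce slot
$j$ of $T$. Once all of $T$ has been announced, it cancels the same two
rows and is left with its own.
\end{example}

\section{Coded Distributed Computation\\ from a Single Sum}
\label{sec:scheme}

\subsection{Primer on the parity-check code}

Let $K=kq$ with $k\ge2$. Write $[k]=\{1,\dots,k\}$, and let $\Zq$ be the
integers modulo $q$, where $q$ need not be prime. The SPC code is
\[
\calC=\{x\in\Zq^k : x_1+\dots+x_k=0\}.
\]
Any $k-1$ coordinates of a codeword can be chosen freely, and the
remaining one is minus their sum. For $y\in\Zq^k$ and $i\in[k]$, we write
$y^{(i)}$ for the codeword that agrees with $y$ outside coordinate $i$.

\subsection{From the code to the protocol}

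Index the subfiles by the codewords $x\in\calC$ and the servers by the
pairs $(i,a)\in[k]\times\Zq$. A demand has $(k-1)b$ bits, where
\[
b=\frac{QB}{K(k-1)}.
\]
Write the demand of server $(i,a)$ on $w_x$ as a vector $V_{i,a}(x)$ with
$k$ slots of $b$ bits each. \emph{Slot $i$ is zero}, and the demand fills
the other slots in any order agreed in advance. For each non-codeword
$y\in\Zq^k\setminus\calC$, define
\begin{equation}
\label{eq:T}
T(y)=\bigoplus_{i=1}^{k} V_{i,y_i}\big(y^{(i)}\big).
\end{equation}
The \emph{group} of $y$ consists of the servers $(1,y_1),\dots,(k,y_k)$.
In Algorithm~\ref{alg:protocol}, each group announces its sum, one slot
per member.

\begin{algorithm}[t]
\caption{The protocol of \cite{KR18}, restated}
\label{alg:protocol}
\begin{algorithmic}[1]
\State \emph{Map.} Server $(i,a)$ maps the subfiles $w_x$ with $x_i=a$.
\State \emph{Shuffle.} For each $y\in\Zq^k\setminus\calC$ and $j\in[k]$,
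server $(j,y_j)$ multicasts slot $j$ of $T(y)$ to the group of $y$.
\State \emph{Reduce.} Each server evaluates its $Q/K$ outputs.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $k=3$ and $q=2$, so that $\calC=\{000,011,101,110\}$. Then
\[
T(001)=V_{1,0}(101)\oplus V_{2,0}(011)\oplus V_{3,1}(000),
\]
and these three terms are the rows of Example~\ref{eg:three}.
\end{example}

\subsection{Correctness and communication load}

\begin{theorem}[{\cite[Sec.~III]{KR18}}]
\label{thm:main}
Let $K=kq$ with integers $k\ge2$ and $q\ge1$. Suppose that $K$ divides $Q$
and that $k-1$ divides $QB/K$. Then Algorithm~\ref{alg:protocol} is a
correct scheme with $N=q^{k-1}$ subfiles, $q^{k-2}$ subfiles per server
and $q^{k-1}(q-1)$ groups. Its loads are
\[
r=k \quad\text{and}\quad L=\frac{1}{k-1}\Big(1-\frac{k}{K}\Big).
\]
\end{theorem}

\begin{proof}
Server $(j,y_j)$ knows every term of \eqref{eq:T} with $i\ne j$, because
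the $j$-th coordinate of $y^{(i)}$ is then $y_j$. The remaining term is
zero in slot $j$, so the server can send slot $j$ of $T(y)$. It receives
the other slots, cancels the terms that it knows, and obtains
$V_{j,y_j}(y^{(j)})$.

Now let $w_x$ be any subfile that server $(j,a)$ did not map. Replacing
$x_j$ by $a$ gives a non-codeword $y$ with $y_j=a$ and $y^{(j)}=x$. The
server therefore obtains $V_{j,a}(x)$, and the scheme is correct.

Counting free coordinates gives $N=q^{k-1}$ subfiles, with $q^{k-2}$ on
each server. Subfile $w_x$ is mapped on the $k$ servers $(i,x_i)$, so
$r=k$. Each of the $q^k-N=N(q-1)$ groups sends $kb$ bits, whence
\[
L=\frac{N(q-1)kb}{QNB}=\frac{K-k}{K(k-1)}. \qedhere
\]
\end{proof}

\section{Comparison and Discussion}
\label{sec:discussion}

\subsection{The proof through resolvable designs}

The proof in \cite{KR18} begins with two lemmas, each of which treats the
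parity coordinate as a separate case. One says that the code yields a
resolvable design. The other says that $k-1$ blocks from different
parallel classes meet in one point. A labeled bipartite graph then
assigns parts to senders within each group, a step that becomes a third
lemma in \cite{KR19}. Finally, the authors count the groups that contain
a server, show that these groups deliver distinct values, and compare the
count with the number of values that the server lacks.

With the code in zero-sum form, all that we need of the two design lemmas
is that one coordinate is minus the sum of the others. The empty slot
replaces the bipartite graph. The distinctness and counting argument is
unnecessary, because we name the group that delivers each demand.

\subsection{The proof through placement delivery arrays}

The PDA route already has the benefit of coordinates, so it is the more
demanding comparison. Once PDAs and the particular array have been
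defined, it takes three steps.
\begin{enumerate}
\item One checks that any two equal entries lie in different rows and
columns, with stars at the two opposite corners \cite[Prop.~1]{CWZW}.
\item One finds the number of symbols and shows that each occurs $k$
times \cite[Thm.~6, with $t=1$]{CWZW}. The multiplicity matters because it
determines how many parts a value is cut into.
\item One proves that the array yields a shuffle among the servers
themselves \cite{YTC,RK}. This means assigning parts to senders, checking
that each packet can be formed by its sender and decoded by its
receivers, and collecting the parts at each receiver.
\end{enumerate}
The content of step 1 survives as the first sentence of our proof. Of
step 2, only the count of non-codewords remains, since \eqref{eq:T} has
$k$ terms by definition.

The main saving is step 3. Earlier arguments treat sending and receiving
as separate requirements, packet by packet. For instance, they are
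separate axioms, C3 and C4, for the device-to-device arrays of
\cite{WCYT}. In \eqref{eq:T}, the sender of a slot is simply the receiver
that wants nothing in that slot, so the fact that lets it decode also
lets it send. Moreover, a whole demand is recovered by one cancellation,
so no individual part has to be followed from sender to receiver.

The PDA theorems apply to many other arrays, and our comparison concerns
only their use in proving Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusions}

We have shown that the correctness and the load of the protocol of
\cite{KR18} follow directly from the sum \eqref{eq:T}. The proof invokes
no outside result and handles all multiples $Q$ of $K$ at once. Only the
analysis is simplified. The placement, the transmitted bits and the loads
are those of \cite{KR18}, and we refer to that paper for experiments.

\appendix[Correspondence with the original protocol]

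We check that Theorem~\ref{thm:main} covers Algorithm~1 of \cite{KR18}
for every choice of edge labels allowed there.

The codewords in \cite{KR18} are $(u_1,\dots,u_{k-1},\sum_i u_i)$.
Negating the last coordinate maps them bijectively onto $\calC$. Under
this map, the block $B_{i,l}$ of \cite{KR18} is the set of subfiles of our
server $(i,l)$ if $i<k$, and of server $(k,-l)$ if $i=k$.

A choice of one block from each parallel class is thus a word
$y\in\Zq^k$. The chosen blocks have empty intersection exactly when
$y\notin\calC$, so the two protocols have the same groups. The point
common to all the chosen blocks other than the $i$-th is $y^{(i)}$, so the
groups deliver the same values.

In the group of $y$, the edge labels assign the $k-1$ parts of each value
wanted by $(i,y_i)$ bijectively to the senders $(j,y_j)$ with $j\ne i$.
Fill slot $j$ of $V_{i,y_i}(y^{(i)})$ with the $Q/K$ parts assigned to
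$(j,y_j)$, in the order of the output functions. These choices cannot
conflict, because the server $(i,y_i)$ and the codeword $y^{(i)}$ together
determine $y$. Slot $j$ of $T(y)$ is then the concatenation of the $Q/K$
packets that $(j,y_j)$ sends to this group in \cite{KR18}.

\end{document}
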